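# The step-size limit of corrected primal-dual algorithms over boxes is NP-hard to approximate

Claude

*Autonomous unpublished manuscript*

**Abstract** Cai, Han and Xu proved that a primal-dual step followed by a correction converges, for every extrapolation parameter $\theta$, under a spectral condition on the step sizes. We determine how much another correction can gain when the constraint sets are boxes. We allow every correction that sees the boxes only through the primal-dual steps and produces Fejér monotone iterates. Relative to the matrix form of their condition, the step size $\tau$ can grow by at most an explicit factor $\rho(\theta)$, which is infinite for $-1<\theta\le0$. For every rational $\theta\ne\pm1$ this factor is sharp, and approximating the step-size limit within any smaller constant factor is NP-hard.

**Keywords** Saddle-point problems · Primal-dual · Correction step · Box constraints · Hardness of approximation

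## 1 Introduction

Let $A\in\mathbb R^{N\times L}$ be nonzero, and let $B\in\mathbb R^{N\times N}$, $b\in\mathbb R^N$ and $\nu>0$. We study the problem

$$\min_{y\in\mathcal Y}\max_{x\in\mathcal X}\ \Phi(x,y):=\langle y,Ax\rangle+\frac\nu2\|By-b\|^2,\tag{1.1}$$

where $\mathcal X$ and $\mathcal Y$ are *boxes*, that is, products of nonempty closed intervals. Anisotropic total variation restoration with bounds on the pixels has this form.

**Algorithm 1.1: The primal-dual predictor.** Fix $\tau,\sigma>0$ and $\theta\in\mathbb R$. From $u^k=(x^k,y^k)$, compute $\tilde u^k=(\tilde x^k,\tilde y^k)$ by

$$\begin{cases}\tilde x^k=\arg\max_{x\in\mathcal X}\{\tau\Phi(x,y^k)-\frac12\|x-x^k\|^2\},\\ \tilde y^k=\arg\min_{y\in\mathcal Y}\{\sigma\Phi(\tilde x^k+\theta(\tilde x^k-x^k),y)+\frac12\|y-y^k\|^2\}.\end{cases}\tag{1.2}$$

Taking $u^{k+1}=\tilde u^k$ gives the method of Chambolle and Pock [4]. He and Yuan [8] added a correction and proved convergence for $\theta\in[-1,1]$ when $(1+\theta)^2\tau\sigma\|A^TA\|<4$. Cai, Han and Xu [3] built the quadratic term into the correction. Their method converges for every $\theta$, over arbitrary closed convex sets, when

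$$(1+\theta)^2\bar\chi<4,\qquad \bar\chi:=\frac{\tau\sigma\|A^TA\|}{1+\sigma\nu\lambda_{\min}(B^TB)}.\tag{1.3}$$

Their argument needs only the matrix form of this condition,

$$(1+\theta)^2\chi<4,\qquad \chi:=\tau\|A^T(\sigma^{-1}I+\nu B^TB)^{-1}A\|\le\bar\chi.\tag{1.4}$$

General frameworks for such corrections appear in [7,9].

For boxes, the optimality conditions hold coordinate by coordinate, whereas the proofs in [3,8] use only their sum. We ask whether a better correction can exploit this. Call a correction *admissible* if it has no access to the boxes except through (1.2) and always gives Fejér monotone convergence (Definition 2.1). Put

$$\psi(\theta):=\begin{cases}\theta,&\theta>0,\\0,&-1<\theta\le0,\\(\sqrt{-\theta}-1)^2,&\theta<-1,\end{cases}\qquad \rho(\theta):=\frac{(1+\theta)^2}{4\psi(\theta)},$$

with $1/0=\infty$. We omit $\theta=-1$, where (1.3) imposes no restriction. We prove the following.

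- No admissible correction exists when $\chi>1/\psi(\theta)$. Thus (1.4) can be relaxed by at most the factor $\rho(\theta)$.
- For rational $\theta\ne\pm1$, it is NP-hard to distinguish matrices for which (1.3) is arbitrarily close to necessary from matrices that allow $\chi$ up to any prescribed value below $1/\psi(\theta)$.
- For these $\theta$, unless $\mathrm P=\mathrm{NP}$, no polynomial-time step-size bound has a better constant approximation ratio than (1.4). For $-1<\theta\le0$, no constant ratio is possible.

Fejér monotonicity is a real restriction. Using other Lyapunov functions, Banert, Upadhyaya and Giselsson [1] proved convergence of the uncorrected method for $\theta>1/2$ and $\tau\sigma\|A\|^2<4/(1+2\theta)$, and Upadhyaya [12] treated $0<\theta\le1/2$. The counterexample in [1] concerns that one iteration, while our lower bounds concern all admissible corrections.

The closest hardness results that we know concern P-matrices [5], robust stability [10] and the condition number of weighted least squares [11]. Our graph construction borrows the idea that weighted least squares solutions are averages of basic solutions [2].

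Section 2 gives two tests for admissibility. Section 3 states the results and proves the general bounds, Section 4 constructs the hard instances, and Section 5 concludes.

## 2 Preliminaries

Write $H:=\nu B^TB$, $\Omega:=\mathcal X\times\mathcal Y$ and

$$G:=\begin{pmatrix}0&-A^T\\A&H\end{pmatrix},\qquad M:=\begin{pmatrix}\tau^{-1}I&A^T\\\theta A&\sigma^{-1}I\end{pmatrix},\qquad F(u):=Gu-\begin{pmatrix}0\\\nu B^Tb\end{pmatrix}.$$

A point $u^*\in\Omega$ is a solution (a saddle point) of (1.1) exactly when

$$\langle u-u^*,F(u^*)\rangle\ge0\quad\forall u\in\Omega.\tag{2.1}$$

As in [8], the optimality conditions of (1.2) characterize $\tilde u^k\in\Omega$ by

$$\langle u-\tilde u^k,F(\tilde u^k)-M(u^k-\tilde u^k)\rangle\ge0\quad\forall u\in\Omega.\tag{2.2}$$

The map $u^k\mapsto\tilde u^k$ is continuous, and its fixed points are the solutions.

**Definition 2.1** Fix $A,B,\nu,\tau,\sigma,\theta$. A *correction* is a rule that determines $u^{k+1}$ from $b,u^0,\tilde u^0,\dots,u^k,\tilde u^k$. It is *admissible* if there is a strictly convex norm with the following property. For all $b$ and all boxes for which (1.1) has a solution, and for every $u^0\in\mathbb R^{L+N}$, the iterates converge to a solution and their distance to each solution is nonincreasing.

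A correction may be nonlinear and arbitrarily expensive. It may not read the bounds of the boxes, since it could then solve (1.1) without the predictor. The corrections in [3,8] are of this kind.

For $r\in\mathbb R^{L+N}$, define

$$E(r):=\{e:\ e_i(r-Ge)_i\ge0\text{ for every }i\}.$$

Then $0\in E(r)$, and $E(tr)=tE(r)$ for every real $t\neq0$.

**Lemma 2.1** *Suppose that there is $c>0$ such that, for every $d\ne0$, some unit vector $g(d)$ satisfies*

$$\langle g(d),d+e\rangle\ge c\|d\|\quad\forall e\in E(Md).\tag{2.3}$$

*Then an admissible correction exists.*

*Proof* Let $d^k=u^k-\tilde u^k$, let $u^*$ be a solution, and put $e=\tilde u^k-u^*$. Since $\Omega$ is a box, (2.1) and (2.2) give

$$e_iF_i(u^*)\ge0,\qquad e_i(Md^k-F(\tilde u^k))_i\ge0.$$

Adding them shows that $e\in E(Md^k)$. Set $u^{k+1}=u^k-c\|d^k\|g(d^k)$, with no move if $d^k=0$. Since $u^k-u^*=d^k+e$,

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-c^2\|d^k\|^2.$$

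Hence the sequence is bounded and $d^k\to0$. Its cluster points are therefore solutions, and Fejér monotonicity gives convergence. □

**Lemma 2.2** *Let $d\neq0$ and $r=Md=(r_x,r_y)$, with $r_x\in\operatorname{ran}A^T$ and $r_y\in\operatorname{ran}A+\operatorname{ran}B^T$. If $-d$ lies on the segment between two points $e^1,e^2\in E(r)$, then no admissible correction exists.*

*Proof* The range conditions allow us to choose $\tilde u$ and $b$ with $F(\tilde u)=r$. Put $u^0=\tilde u+d$ and $v^j=\tilde u-e^j$, so that $F(v^j)=r-Ge^j$.

Fix $\Lambda>\max_j\|e^j\|$. Let the $i$th interval of the box $\Omega^j$ be

$$[v_i^j,v_i^j+\Lambda],\qquad[v_i^j-\Lambda,v_i^j]\qquad\text{or}\qquad[v_i^j-\Lambda,v_i^j+\Lambda],$$

according as $F_i(v^j)$ is positive, negative or zero. Then $v^j$ solves (2.1) over $\Omega^j$, and $\tilde u\in\Omega^j$ because $e^j\in E(r)$.

By (2.2), the predictor maps $u^0$ to $\tilde u\ne u^0$ for both boxes. A correction therefore returns the same $u^1$ for both. If it is admissible, $u^1$ is at least as close as $u^0$ to each of $v^1,v^2$. Since $u^0\in[v^1,v^2]$, strict convexity of the norm forces $u^1=u^0$. By induction the iterates stay at $u^0$, which is not a solution. □

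Finally, we recall the matrices of [3],

$$\widetilde M:=M+\operatorname{diag}(0,H),\qquad\widehat M:=M+\operatorname{diag}(0,2H).$$

In our notation, Lemma 3.1 of [3] says that for $e\in E(Md)$,

$$\langle\widehat Md,d+e\rangle=\langle d,\widetilde Md\rangle+\nu\|B(d_y+e_y)\|^2+\langle e,Md-Ge\rangle\ge\langle d,\widetilde Md\rangle.\tag{2.4}$$

## 3 The step-size limit and its approximation

The first part of the next theorem is essentially the result of [3].

**Theorem 3.1** *Let $\theta\ne-1$. An admissible correction exists if $(1+\theta)^2\chi<4$. None exists if $\psi(\theta)\chi>1$.*

*Proof* By a Schur complement, (1.4) says that $\widetilde M+\widetilde M^T$ is positive definite. Then (2.4) gives (2.3) with $g(d)=\widehat Md/\|\widehat Md\|$.

For the second assertion, put $Q_t=(\sigma^{-1}I+tH)^{-1}$.

Suppose that $\theta>0$. Choose $t>1$ so close to $1$ that $\theta\tau\|A^TQ_tA\|>1$. Let $d_x$ be a top eigenvector of $A^TQ_tA$, and let $d_y=-\theta Q_tAd_x$. For $r=Md$, the vector $r_x$ is a negative multiple of $d_x\in\operatorname{ran}A^T$, and $r_y=-tHd_y$. Hence

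$$e^1=(0,-td_y),\qquad e^2=\Big(-\frac{t}{t-1}d_x,\,0\Big)$$

belong to $E(r)$. Since $-d=t^{-1}e^1+(1-t^{-1})e^2$, Lemma 2.2 applies.

Suppose that $\theta<-1$. The continuous function

$$t\mapsto\tau(t-1)(-\theta-t)\|A^TQ_tA\|$$

vanishes at $t=1$. At $t=\sqrt{-\theta}$ it is at least $\psi(\theta)\chi>1$, because $Q_t\succeq Q_1/t$. Choose $t>1$ at which it equals $1$. Let $d_x$ be a top eigenvector of $A^TQ_tA$, and let $d_y=-(\theta+t)Q_tAd_x$. Then $Md=-tGd$, so Lemma 2.2 applies with $e^1=0$ and $e^2=-td$. □

The two bounds coincide only for $\theta=1$. Our main result concerns the interval between them.

**Theorem 3.2** *Fix rational numbers $\sigma,\nu>0$, $\theta\neq\pm1$ and $\chi_1,\chi_2$ with*

$$\frac4{(1+\theta)^2}<\chi_1<\chi_2<\frac1{\psi(\theta)}.$$

*From a directed graph on the nodes $0,\dots,n$, one can construct in polynomial time a rational matrix $A$ with two columns and a nonsingular integer matrix $B$ with the following properties.*

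1. *If the graph has a Hamiltonian path from $0$ to $n$, no admissible correction exists for any $\tau$ with $\bar\chi\ge\chi_1$.*
2. *Otherwise, an admissible correction exists for every $\tau$ with $\chi\le\chi_2$.*

*The nonzero entries of $A$ do not depend on the graph, and the entries of $B$ are $O(n^3)$.*

The proof occupies Section 4. For fixed $\sigma,\nu,\theta$, let $\tau^*(A,B)$ be the supremum of the $\tau$ for which an admissible correction exists. Let $\tau_0(A,B)$ be the value of $\tau$ at which $(1+\theta)^2\chi=4$.

**Corollary 3.1** *For fixed rational $\sigma,\nu>0$ and $\theta\ne\pm1$,*

$$\inf_{A,B}\frac{\tau^*}{\tau_0}=1,\qquad\sup_{A,B}\frac{\tau^*}{\tau_0}=\rho(\theta).$$

*For every constant $1\le\rho'<\rho(\theta)$, it is NP-hard to compute $t\in(0,\infty]$ with $t\le\tau^*\le\rho't$.*

*Proof* Theorem 3.1 gives $1\le\tau^*/\tau_0\le\rho(\theta)$, and Theorem 3.2 shows that both ends are approached.

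Choose $\chi_2/\chi_1>\rho'$, and write $\chi(t)$ for the value of $\chi$ at $\tau=t$. In case 1 of Theorem 3.2 we have $\chi(t)\le\chi_1$, while in case 2 we have $\chi(t)\ge\chi_2/\rho'>\chi_1$. This comparison takes polynomial time. It decides the directed Hamiltonian path problem with specified endpoints, which is NP-complete [6]. □

## 4 The hard instances

Put

$$m=\sigma^{-1}+\nu,\qquad\lambda=\frac{1-\theta}2,\qquad\omega=\frac{1+\theta}2=1-\lambda=\theta+\lambda.$$

Both $\lambda$ and $\omega$ are nonzero. Multiplying $B$ and $b$ by an integer amounts to multiplying $\nu$ by its square. Since $\chi_2\psi(\theta)<1$, we may therefore assume that

$$m\chi_2\psi(\theta)\le\nu.\tag{4.1}$$

Throughout this section, the constants in $O(\cdot)$ depend only on $\theta,\sigma,\nu,\chi_1,\chi_2$. The number $\varepsilon>0$ is the reciprocal of an integer, and is sufficiently small in terms of these five numbers only.

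### 4.1 The construction

Assume that $n\ge2$ and that the graph has no loops. Introduce variables $z_1,z_2$ and one variable $z_a$ for each arc $a$. Define a matrix $C$ with $n+1$ rows by

$$(Cz)_i=\sum_{a\text{ enters }i}z_a-\sum_{a\text{ leaves }i}z_a-\mathbf 1_{\{i=n\}}z_1\quad(1\le i\le n),$$

$$(Cz)_{n+1}=\sum_az_a-(n-1)z_1-z_2.$$

With $\kappa=n^2/\varepsilon^2$, set

$$B=\operatorname{diag}\left(1,\begin{pmatrix}I&-\kappa C^T\\\kappa C&I\end{pmatrix}\right).$$

Then $B^TB=\operatorname{diag}(1,K)$, where $K=\operatorname{diag}(I+\kappa^2C^TC,\ I+\kappa^2CC^T)$. We write $y=(y_0,z)$, where $z$ now includes $n+1$ extra coordinates that serve only to make $B$ square.

Define $A$ by

$$Ax=\big(x_1+\varepsilon x_2,\ \varepsilon J(x_1,\varepsilon x_2)^T\big).$$

Only the rows of $J$ corresponding to $z_1,z_2$ are nonzero, and they form the matrix

$$\begin{pmatrix}\lambda&0\\0&1\end{pmatrix}\ \text{ if }\theta<1,\qquad\begin{pmatrix}\lambda&\lambda\\0&\omega\end{pmatrix}\ \text{ if }\theta>1.$$

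The matrix $A$ has rank two and $B$ is nonsingular, so the range conditions in Lemma 2.2 always hold. Also,

$$\tau/m\le\chi\le\bar\chi\le(1+O(\varepsilon))\tau/m.\tag{4.2}$$

For an index set $T$ and a nonnegative diagonal matrix $D$, let $R(T,D)$ be $(\nu K_{TT}+D)^{-1}$ extended by zeros. Then $0\preceq R(T,D)\preceq I/\nu$.

**Lemma 4.1**

(a) *If there is no Hamiltonian path from $0$ to $n$, then $R(T,D)_{12}\le0$ for all $T,D$.*

(b) *If there is such a path, let $T$ consist of $1$, $2$ and its arcs, and let $h$ be the indicator vector of $T$. For every $t\ge0$,*

$$\Big\|R(T,tI)-\frac{hh^T}{(n+2)(\nu+t)}\Big\|\le\frac{5\varepsilon^4}{\nu n}.$$

*Proof* Since $K$ is block diagonal, we can ignore the extra coordinates.

(a) Let $z$ be the first column of $R(T,D)$, and suppose that $z_2>0$. Then $z_1>0$. Put $w=Cz$ and $w_0=0$. For $j\in T\setminus\{1\}$,

$$(\nu+D_{jj})z_j=-\nu\kappa^2(C^Tw)_j.\tag{4.3}$$

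Taking $j=2$ gives $w_{n+1}>0$.

Give each original arc length $1$ and flow $z_a$. For $1\le i\le n$, add an arc $(0,i)$ with length $0$ and flow $-w_i$. This is a signed flow of value $z_1$ from $0$ to $n$. Reverse each arc with negative flow, negating both its flow and its length.

Every arc $(i,i')$ that now has positive flow and length $l$ satisfies

$$w_{i'}-w_i+l\,w_{n+1}<0.$$

This follows from (4.3) for the original arcs and from the definition for the added ones. Hence every directed cycle of such arcs has negative length. Every simple path from $0$ to $n$ has length at most $n-1$, since length $n$ would make it a Hamiltonian path of the original graph.

Decomposing the flow into paths and cycles gives $\sum_az_a\le(n-1)z_1$. Thus $w_{n+1}\le-z_2<0$, a contradiction.

(b) We have $Ch=0$ and $\|h\|^2=n+2$. Let $z$ be supported on $T$, and put $w=Cz$. For an arc $a$ of the path, $z_a-z_1$ is the sum of the $w_i$ over the nodes after $a$. Moreover, $z_2-z_1=\sum_{a\in T}(z_a-z_1)-w_{n+1}$, the sum being over the arcs of the path. Therefore

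$$\|z-z_1h\|^2\le\big(n^2+(n^{3/2}+1)^2\big)\|w\|^2\le5n^3\|Cz\|^2.$$

So $K_{TT}$ has eigenvalue $1$ along $h$, and its other eigenvalues are at least $\kappa^2/(5n^3)=n/(5\varepsilon^4)$. □

To describe $E(r)$, write $r=(r_1,r_2,q,r_z)$ and $e=(e_1,e_2,e_0,e_z)$ in the coordinates $(x_1,x_2,y_0,z)$. Set

$$p=(r_1,r_2/\varepsilon),\quad\xi=(e_1,\varepsilon e_2),\quad f=\xi_1+\xi_2,\quad s=-e_0,\quad\zeta=\varepsilon J^Te_z.$$

Then $e\in E(r)$ if and only if

$$\xi_i(p_i+\zeta_i-s)\ge0\quad(i=1,2),\tag{4.4}$$

$$s(f-q-\nu s)\ge0,\tag{4.5}$$

$$(e_z)_j(r_z-\varepsilon J\xi-\nu Ke_z)_j\ge0\quad\text{for all }j.\tag{4.6}$$

### 4.2 A Hamiltonian path excludes every admissible correction

Fix numbers with $m/\omega^2<\tau'<\tau''<m\chi_1$. By (4.2), $\bar\chi\ge\chi_1$ implies $\tau\ge\tau''$. Take $T,h$ from Lemma 4.1(b), and put

$$\eta=\frac{\varepsilon^3}{n+2},\qquad R=R(T,(\eta/\sigma)I),\qquad\alpha=\omega\tau',$$

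$$\beta=\frac{\lambda\alpha(1+\theta\eta)-\varepsilon(\nu+\eta/\sigma)(1+\lambda\alpha\varepsilon)}{1-\eta}=\lambda\alpha+O(\varepsilon).$$

Define two vectors by

$$\begin{aligned}e^1:&\quad\xi=(0,\beta),&&s=1,&&e_z=0,\\e^2:&\quad\xi=\eta^{-1}(\alpha,-(1-\eta)\beta),&&s=0,&&e_z=-\varepsilon RJ\big(\xi+(\theta\alpha,0)\big).\end{aligned}$$

Let

$$d=-(1-\eta)e^1-\eta e^2=(-\alpha,\,0,\,1-\eta,\,-\eta e_z^2),\qquad r=Md.$$

We show that $e^1,e^2\in E(r)$.

Let $\zeta=\varepsilon J^Te_z^2$. Since $J^Th=(\lambda,1)$, Lemma 4.1(b) and the choice of $\beta$ give

$$\zeta=-(1+\lambda\alpha\varepsilon)(\lambda,1)+O(\varepsilon^3).$$

Here the error is $\varepsilon^2\cdot O(\varepsilon^4/n)\cdot O(1/\eta)$. The components of $r$ are given by

$$p_1=1-\eta-\eta\zeta_1-\alpha/\tau,\qquad p_2=1-\eta-\eta\zeta_2,$$

$$q=(1-\eta)/\sigma-\theta\alpha,\qquad r_z=-\varepsilon J(\theta\alpha,0)^T-(\eta/\sigma)e_z^2.$$

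Condition (4.6) is trivial for $e^1$. For $e^2$, its second factor vanishes on $T$ and its first factor vanishes outside $T$.

Condition (4.5) is trivial for $e^2$. For $e^1$, its left side is

$$\beta-q-\nu=\omega^2\tau'-m+O(\varepsilon)>0.$$

For both vectors, the left side of (4.4) with $i=2$ is a positive multiple of

$$-\beta(1+\zeta_2)=\lambda^2\alpha^2\varepsilon+O(\varepsilon^2)>0.$$

Finally, (4.4) with $i=1$ is trivial for $e^1$. For $e^2$, it follows from

$$\alpha(p_1+\zeta_1)=\omega^2\tau'(1-\tau'/\tau)+O(\varepsilon)>0,$$

which holds uniformly for $\tau\ge\tau''$. Lemma 2.2 now proves part 1 of Theorem 3.2.

### 4.3 A correction when there is no Hamiltonian path

We verify (2.3). By Theorem 3.1 and (4.2), we may assume that $m/(2\omega^2)\le\tau\le m\chi_2$.

If $\langle d,\widetilde Md\rangle\ge\varepsilon\|d\|^2$, then the direction $\widehat Md$ satisfies (2.3) with $c=\varepsilon/\|\widehat M\|$, by (2.4). Every other $d=(d_1,d_2,d_0,d_z)$ satisfies

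$$\|d_x\|^2/\tau+m\|d_y\|^2+(1+\theta)d_1d_0\le O(\varepsilon)\|d\|^2.\tag{4.7}$$

This forces $\|d\|=O(|d_0|)$. By homogeneity we may take $d_0=1$, so that $d$ and $r=Md$ are $O(1)$. It remains to find $g=O(1)$, depending on $d$, such that $\langle g,d+e\rangle$ is bounded below by a positive constant on $E(r)$.

**Bounds on $p_1$ and $q$.** Put $\ell=1+d_1/\tau$. Then (4.7) and the definition of $M$ give

$$\tau(1-\ell)(\theta+\ell)\ge m-O(\varepsilon),\tag{4.8}$$

$$p_1=\ell+O(\varepsilon),\quad p_1d_1=\tau\ell(\ell-1)+O(\varepsilon),\quad q+\nu=m-\theta\tau(1-\ell)+O(\varepsilon).$$

Since $m/\tau\ge1/\chi_2>\max\{\theta,0\}$, both products

$$(1-\ell)(\theta+\ell)\qquad\text{and}\qquad\ell(1-\theta-\ell)=(1-\ell)(\theta+\ell)-\theta$$

exceed a positive constant. Their factors sum to $1+\theta$ and $1-\theta$, respectively. Hence $1-\ell$ has the sign of $1+\theta$, $\ell$ has the sign of $1-\theta$, and both are bounded away from zero.

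For $|\theta|<1$ it follows that $q+\nu\ge m(1-\chi_2\psi(\theta))-O(\varepsilon)$. For $|\theta|>1$, (4.8) gives $q+\nu\le\tau\ell(1-\ell)+O(\varepsilon)<0$.

For $\theta<-1$, the arithmetic-geometric mean inequality gives $(1-\ell)(\theta+\ell)\le\ell\psi(\theta)$. By (4.1), therefore,

$$p_1d_1+q+\nu p_1=\sigma^{-1}+\nu\ell-\tau(1-\ell)(\theta+\ell)+O(\varepsilon)\ge\sigma^{-1}-O(\varepsilon).$$

Set $\bar q=0$ if $\theta>1$, and $\bar q=\min\{0,q+\nu p_1\}$ if $\theta<-1$. We have shown that, for a constant $c_0>0$,

$$\begin{array}{ll}|\theta|<1:&c_0\le p_1\le1-c_0,\quad q+\nu\ge c_0;\\[2pt]\theta>1:&p_1\le-c_0,\quad q\le\bar q\le0,\quad p_1d_1+\bar q\ge c_0;\\[2pt]\theta<-1:&p_1\ge c_0,\quad q\le\bar q\le0,\quad p_1d_1+\bar q\ge c_0.\end{array}\tag{4.9}$$

Fix a sufficiently small constant $\delta>0$, with $4\delta\max\{1,\nu\}\le c_0$, and take $\varepsilon$ small relative to $\delta$.

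**Eliminating $e_z$.** Let $e\in E(r)$, and let $T$ be the support of $e_z$. By (4.6), there is a nonnegative diagonal $D$ with $r_z-\varepsilon J\xi-\nu Ke_z=De_z$ on $T$. Thus $e_z=R(r_z-\varepsilon J\xi)$ for $R=R(T,D)$, and (4.4) becomes

$$\xi_i\big(p_i'-s-(W\xi)_i\big)\ge0,\tag{4.10}$$

where

$$p'=p+\varepsilon J^TRr_z=p+O(\varepsilon),\qquad W=\varepsilon^2J^TRJ\succeq0,\qquad W=O(\varepsilon^2).$$

Lemma 4.1(a) gives $R_{12}\le0$. When $\theta<1$, this means $W_{12}\le0$, which has two consequences.

**(P1)** *If $f>0$, then $s\le\max_ip_i'$. If $f<0$, then $s\ge\min_ip_i'$.*

For the first claim, sum (4.10) over the indices with $\xi_i>0$. The corresponding sum of $\xi_i(W\xi)_i$ is nonnegative, so some $p_i'\ge s$. The second claim is symmetric.

**(P2)** *If $\{i,j\}=\{1,2\}$, $p_i'>p_j'>0$ and $\xi_i<0$, then $\xi_i\ge q+\nu s$ and $s\ge p_i-O(\varepsilon)$.*

Indeed, $\xi_j>0$ would give $(W\xi)_i\le0\le(W\xi)_j$, and hence $p_i'\le s\le p_j'$. So $\xi_j\le0$, and (P1) gives $s>0$. By (4.5), $q+\nu s\le f\le\xi_i$. In particular $|\xi_1|+|\xi_2|\le|q|=O(1)$, and (4.10) gives $s\ge p_i'-O(\varepsilon^2)$.

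**Case 1: $|\theta|<1$ and $p_2\le1-2\delta$.** If $s>1-\delta$, then (4.5) and (4.9) give $f\ge q+\nu s>0$, contradicting (P1). Hence $g=(0,0,1,0)$ satisfies $\langle g,d+e\rangle=1-s\ge\delta$.

**Case 2: $|\theta|<1$ and $p_2>1-2\delta$.** If $\xi_2<0$, then (P2) gives $\xi_2\ge q+\nu(1-3\delta)>0$. So $\xi_2\ge0$. We claim that

$$\xi_2\ge\nu(s-1+3\delta).$$

Only $s>1-3\delta$ needs consideration. If $\xi_1\le0$, the claim follows from $\xi_2\ge f\ge q+\nu s$. If $\xi_1>0$, it follows from (4.10), which gives $s-p_1'\le|W_{12}|\xi_2\le\xi_2/\nu$.

Thus $g=(0,\varepsilon,\nu,0)$ satisfies $\langle g,d+e\rangle\ge3\nu\delta-O(\varepsilon)$.

In the remaining cases $|\theta|>1$. Put $S=\langle r_x,e_x\rangle+\langle r_z,e_z\rangle$. It suffices to show that one of the inequalities

$$p_1\xi_1\ge\bar qs-O(\delta),\tag{4.11}$$

$$S\ge\bar qs-O(\delta)\tag{4.12}$$

holds throughout $E(r)$. We then take $g=(p_1,0,\bar q,0)$ or $g=(r_x,\bar q,r_z)$, respectively. Since $\langle r_x,d_x\rangle+\langle r_z,d_z\rangle\ge p_1d_1-O(\varepsilon)$, either choice gives

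$$\langle g,d+e\rangle\ge p_1d_1+\bar q-O(\delta)\ge c_0/2.$$

Note also that $q\le0$ and (4.5) show that $s<0$ implies $f<0$.

**Case 3: $\theta>1$ and $p_2\ge-\delta$.** Here $p_1'<\min\{0,p_2'\}$, and

$$(W\xi)_1=\varepsilon^2(\lambda^2R_{11}f+\lambda\omega R_{12}\xi_2),$$

$$(W\xi)_2-(W\xi)_1=\varepsilon^2(\lambda\omega R_{12}f+\omega^2R_{22}\xi_2).$$

All four coefficients are nonnegative, since $\lambda<0<\omega$.

Suppose that $\xi_1>0$. If $\xi_2\ge0$, then $f>0$ while (4.10) gives $s\le p_1'<0$, which is impossible. If $\xi_2<0$, then (4.10) gives $(W\xi)_2-(W\xi)_1\ge p_2'-p_1'>0$. This forces $f>0$, and hence $s\ge0$. Summing (4.10) now gives

$$0>p_1'f+(p_2'-p_1')\xi_2\ge sf+\langle\xi,W\xi\rangle\ge0,$$

which is again impossible. Thus $\xi_1\le0$, and (4.11) holds.

**Case 4: $\theta<-1$ and $\delta\le p_2\le p_1-\delta$.** If $s<0$, then $f<0$, contradicting (P1). So $s\ge0$, and (4.11) is immediate when $\xi_1\ge0$. When $\xi_1<0$, (P2) gives

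$$p_1\xi_1\ge p_1(q+\nu s)=s(q+\nu p_1)+q(p_1-s)\ge\bar qs-O(\varepsilon).$$

**Case 5: $\theta>1$ and $p_2<-\delta$, or $\theta<-1$ and $p_2\notin[\delta,p_1-\delta]$.** We prove (4.12). Summing (4.6), and then using (4.4) and (4.5), gives

$$S\ge\langle p+\zeta,\xi\rangle+\nu\|e_z\|^2\ge s(q+\nu s)+\nu\|e_z\|^2.\tag{4.13}$$

If $s\le0$, then $S\ge qs\ge\bar qs$. If $s>0$ and $S\ge0$, there is nothing to prove.

Suppose that $s>0>S$. Then (4.13) gives $\|e_z\|\le|q|/(2\nu)$, so $\zeta=O(\varepsilon)$. Let $t$ be the largest of the numbers $0,\ p_1+\zeta_1,\ p_2+\zeta_2$ that does not exceed $s$. By (4.4), $\xi_i(p_i+\zeta_i-t)\ge0$ for both $i$. Therefore

$$0>S\ge tf\ge t(q+\nu s)\ge qt.$$

It follows that $t>0$, so $t=p_i+O(\varepsilon)$ for some $i$. This is impossible for $\theta>1$, where both $p_i<-\delta$.

For $\theta<-1$, either $t\le2\delta$ or $s\ge t\ge p_1-2\delta$. In the first event $S\ge qt\ge-O(\delta)$. In the second, (4.13) gives

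$$S\ge s(q+\nu p_1)+\nu s(s-p_1)\ge\bar qs-O(\delta).$$

Both imply (4.12).

The five cases depend only on $d$ and cover all possibilities. Hence (2.3) holds, and Lemma 2.1 proves part 2 of Theorem 3.2. □

## 5 Conclusion

For box constraints, the matrix form of the Cai–Han–Xu condition is within the factor $\rho(\theta)$ of the limit for all admissible corrections. For example, $\rho(1/2)=9/8$, and $\rho(3/2)=25/24$ at the value of $\theta$ used for the numerical comparison in [3]. For rational $\theta\neq\pm1$, some matrices allow gains arbitrarily close to $\rho(\theta)$, but it is NP-hard to distinguish them from matrices that allow almost no gain.

The hardness is a worst-case statement, with the graph encoded in $B$. It leaves open the exact limit for particular operators, such as the discrete gradient with $B=I$. Our lower bounds do not apply to methods that give up Fejér monotonicity or use the bounds of the boxes in the correction.
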